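# Triangle Inequality Traveling Salesman Problems with Few Near-Optimal Tours

Claude

*Autonomous unpublished manuscript*

We consider traveling salesman problems on $n$ cities whose costs obey the triangle inequality but need not be symmetric. For $0<\epsilon\le1$, let $M$ be the number of tours that cost at most $1+\epsilon$ times the optimum. We list all these tours in $M^{O(1/\epsilon)}n^{O(\epsilon^{-1}\log^2(2/\epsilon))}$ steps, which is polynomial in $n$ and $M$ for each fixed $\epsilon$. If the second-best tour costs at least $1+g$ times the optimum, for a given $g>0$, we find the optimum in $f(g)n^{O(1)}$ steps, where $f$ is doubly exponential in a power of $1/g$. Unless $NP=RP$, the triangle inequality cannot be dropped, and the dependence on $1/\epsilon$ or $1/g$ cannot be made polynomial.

---

PAPADIMITRIOU AND STEIGLITZ [16] built instances of the traveling salesman problem (TSP) in which one optimal tour is hidden among many far worse local optima. They measured the isolation of the optimum by the *gap* $(c_s-c_0)/c_0$, where $c_0$ and $c_s$ are the costs of the best and second-best tours. Their paper treats three of four possible cases. Without the triangle inequality the gap can be arbitrarily large, whether or not the costs are symmetric. With both symmetry and the triangle inequality it is at most $2/n$. The proof of this bound reverses an edge, and in the fourth case the bound fails: non-symmetric costs that obey the triangle inequality can have gap 1 for every $n$.

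This suggests a question that we have not found in the literature. *Can a constant gap hide the optimal tour when the triangle inequality holds?* We show that it cannot. For costs that obey the triangle inequality we prove two results:

1. For each fixed $\epsilon$ in $(0,1]$, the tours within a factor $1+\epsilon$ of optimal can be listed in time polynomial in $n$ and their number. Nothing else is assumed about the instance. Thus any family of instances with only polynomially many such tours is solvable in polynomial time.

2. For each fixed $g>0$, instances with gap at least $g$ can be solved in time bounded by a polynomial whose degree does not depend on $g$.

An approximation algorithm with ratio below $1+g$ would solve instances of gap $g$. However, the gap never exceeds 1, the constant ratios of Svensson, Tarnawski and Végh [18] and Vygen [22] are well above 2, and ratios below $75/74$ are NP-hard to achieve [10]. A recent preprint [23] reports a randomized exact algorithm with time $2^{o(n)}$ for arbitrary costs, which does not give polynomial bounds.

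The closest earlier work concerns stability in the sense of Bilu and Linial [4]. Mihalák et al. [14] solve symmetric triangle inequality instances whose optimum survives every perturbation of the costs by factors up to 1.8; see also [1]. A gap is a stronger hypothesis than stability with the same constant, but we allow every constant and do not need symmetry. Balcan, Blum and Gupta [2] exploit a hypothesis on all near-optimal solutions in the setting of clustering.

Throughout, $V$ is a set of $n\ge3$ cities. The costs $d(u,v)$ are nonnegative rationals with $d(u,u)=0$, and they obey the triangle inequality except where Section 5 says otherwise. Tours are directed, and $T_0$ is an optimal tour. We exclude the case in which all costs are zero, so that
$$0<\max d\le c_0\le n\max d .$$
A *$j$-change* of a tour replaces at most $j$ of its arcs. A *step* is an arithmetic or bookkeeping operation on numbers of polynomial length. Logarithms have base 2. We often use the fact that a path of cost $\ell$ can be cut, by deleting arcs greedily, into at most $\ell/\beta+1$ paths of cost at most $\beta$ each.

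In Section 1 we relate near-optimal tours to cheap closed walks. In Section 2 we show that every cheap tour can be assembled, one city at a time, through sets that have short descriptions. Section 3 derives the first result, and Section 4 proves the second by a different method. Section 5 gives the limits of both.

## 1. THE GAP WITHOUT SYMMETRY

**LEMMA 1.** *For any two distinct cities, $c_s-c_0\le d(u,v)+d(v,u)$. In particular, the gap is at most 1.*

*Proof.* Remove $v$ from $T_0$ and replace $u$ by the walk $u,v,u$. Skipping one or the other copy of $u$ gives two different tours of cost at most $c_0+d(u,v)+d(v,u)$. One of them is not $T_0$. Finally, $d(u,v)+d(v,u)\le c_0$. ∎

The bound is attained by the *one-way ring*, with cities $0,\dots,n-1$ and $d(i,j)=(j-i)\bmod n$. The only tour that goes around once costs $n$. The next-best tours go around twice and cost $2n$. Each is specified by the subset of $\{1,\dots,n-1\}$ visited on the first lap, which may be any subset except an initial segment. Hence there are $2^{n-1}-n$ of them.

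Such a tour omits the arc $(i,i+1)$, $1\le i\le n-2$, whenever $i$ and $i+1$ lie on different laps. By the law of large numbers, almost all of these tours cannot be improved by a $(3n/8)$-change. So the pattern of [16], an isolated optimum and exponentially many deep local optima, does occur with a constant gap.

We next extend Lemma 1 from pairs to larger sets.

*Definition 1.* A set of cities is a *$\lambda$-cluster* if some closed walk of cost at most $\lambda$ passes through all of them. The empty set and the singletons are $\lambda$-clusters, and so is every subset of a $\lambda$-cluster.

**LEMMA 2.** *Let $M$ be the number of tours of cost at most $(1+\epsilon)c_0$, and let $0\le\lambda\le\epsilon c_0$. There are at most $n^2M+1$ $\lambda$-clusters, and they can be listed in $Mn^{O(1)}$ steps.*

*Proof.* Let $Y$ be a nonempty $\lambda$-cluster. Shortcut its walk to a circuit $y_1,\dots,y_r,y_1$ on $Y$, and splice this circuit into $T_0$ at $y_1$. Skip the return to $y_1$ and the original visits to $y_2,\dots,y_r$. The result is a tour of cost at most $c_0+\lambda$ in which the cities of $Y$ are consecutive. A tour has at most $n^2$ nonempty sets of consecutive cities, which proves the bound.

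To list the clusters, run the recursion of Held and Karp [8] in order of size. For each listed $Y$, store the cheapest path through exactly $Y$ between each pair of its cities. Examine $Y\cup\{w\}$ only if all its subsets with one city fewer have been listed. Their tables give its table, which decides whether it is a cluster. ∎

## 2. ASSEMBLING A CHEAP TOUR

In this section *cluster* means 1-cluster, $k\ge2$ is an integer, and $T$ is any tour of cost at most $k$. The constructions depend on $T$. They serve only in the analysis.

*Definition 2.* A *ball* is a set $\{v:d(x,v)\le r\}$ or $\{v:d(v,x)\le r\}$, where $x$ is a city and $r$ is real. A *formula* combines balls and clusters by union, intersection and complement. We count the balls and clusters in a formula with repetitions.

Put $m=7k$ and $\delta=1/(2m)$. Cut $T$ into at most $m$ paths of cost at most $1/6$, called *blocks*. Cut each block into at most $m$ paths of cost at most $\delta$, called *pieces*. The first city of each piece is a *mark*, so there are at most $m^2$ marks.

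The next lemma uses the choice between in-balls and out-balls from Seymour [17] and Even et al. [7], and the random order of Calinescu, Karloff and Rabani [6]. It resembles a directed low-diameter decomposition [3, 5]. Those decompositions must in general lose a factor of order $\log n$, which would end up in our exponent. We avoid this loss by allowing cells of large diameter.

**LEMMA 3.** *The cities can be partitioned into a sequence of cells with the following properties.*

*(a) Only $O(k\log^2k)$ arcs of $T$ lead from a cell to an earlier cell.*

*(b) The union of any initial segment of the cells has a formula with $O(k\log k)$ balls and no clusters.*

*(c) For each cell $C$ and block $B$, the cities of $C\cap B$, in their order along $B$, fall into three consecutive, possibly empty, groups. The first and last groups are clusters, and the middle group lies in one piece.*

*Proof.* For a mark $x$, let $t(x)$ be the cost of its block from the first city up to $x$. For $1/6\le\rho\le1/3$, define
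$$\mathrm{Out}(x,\rho)=\{v:d(x,v)\le\rho-t(x)\},$$
$$\mathrm{In}(x,\rho)=\{v:d(v,x)\le\rho+t(x)-1/6\}.$$
Both radii are at most $1/3$. The out-ball contains the block from $x$ onward, and the in-ball contains the block up to $x$. For fixed $\rho$, the triangle inequality shows that the out-balls of the marks of one block are nested, and so are the in-balls.

Call a mark $y$ *active* in a set $S$ if $S$ contains cities $p,q$ of the block of $y$, with $p$ before $y$ and $q$ after $y$, such that $d(y,p)>5/6$ and $d(q,y)>5/6$. A mark active in a set is active in every larger set.

No mark $y$ is active in both $\mathrm{Out}(x,1/3)$ and $\mathrm{In}(x,1/3)$. Otherwise, taking $p$ from the first ball and $q$ from the second, we would have
$$d(y,p)\le d(y,q)+d(q,x)+d(x,p)\le1/6+1/3+1/3=5/6 .$$

Starting with $S=V$, we split recursively. A set with no active marks is a cell. A set $S$ with $a\ge1$ active marks is split as follows.

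1. Give each active mark $x$ a direction, in or out, so that at most $a/2$ marks are active in the intersection of $S$ with the corresponding ball for $\rho=1/3$.

2. Draw $\rho$ uniformly from $[1/6,1/3]$. Independently, take the in-marks in uniformly random order, followed by the out-marks in uniformly random order. Each mark in turn takes as its *part* the cities of $S$ in its ball that have not yet been taken. The remaining cities form one more part.

3. Arrange the parts in a sequence: the in-parts in order of creation, then the remainder, then the out-parts in reverse order of creation.

For each active mark, the remainder misses everything on one side of it in its block. Hence the remainder has no active marks. Every other part has at most $a/2$, so the recursion has depth $O(\log k)$.

To prove (a), let $u,v\in S$. The arc $(u,v)$ leads to an earlier part only if the first ball to contain $u$ or $v$ is an out-ball containing only $u$, or an in-ball containing only $v$. Number the out-marks $x_1,x_2,\dots$ so that $s_j=d(x_j,u)+t(x_j)$ is nondecreasing. For $x_j$ to be responsible we need
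$$s_j\le\rho<s_j+d(u,v),$$
which has probability at most $6d(u,v)$. In that case the balls of $x_1,\dots,x_{j-1}$ also contain $u$. So $x_j$ must precede these marks, which has probability $1/j$.

Summing over $j$, and treating the in-marks in the same way, gives probability $O(d(u,v)\log k)$ at each level. The expected number of arcs counted in (a) is therefore $O(k\log^2k)$. Fix an outcome that does not exceed the expectation.

To prove (b), note that the union of the first $i$ parts of $S$ has the form $S\cap F_i$. Here $F_i$ is a union of in-balls, possibly together with the complement of a union of out-balls. By nesting, one in-ball and one out-ball per block suffice. If a formula $G$ selects an initial segment of the cells within part $i$, then $F_{i-1}\cup(F_i\cap G)$ selects the corresponding initial segment within $S$. Each level thus adds $O(m)$ balls.

To prove (c), let $p$ and $q$ be the first and last cities of $C\cap B$; we may assume they exist and are distinct. Every mark $y$ strictly between them has $d(y,p)\le5/6$ or $d(q,y)\le5/6$. Among $p$ and these marks, let $y$ be the last with $d(y,p)\le5/6$. Let $z$ be the next mark after $y$ if there is one before $q$, and let $z=q$ otherwise. Then $d(q,z)\le5/6$.

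The stretches of $B$ from $p$ to $y$ and from $z$ to $q$ can each be closed into a walk of cost at most 1, so they are clusters. No mark lies strictly between $y$ and $z$, so the cities there lie in one piece. ∎

A cell may still contain many cities from each of several pieces, and balls need not tell these pieces apart. The next lemma merges the pieces so that the ambiguous cities always form a few clusters.

**LEMMA 4.** *There is an absolute constant $\gamma$ such that the cities can be ordered with the following properties. For every initial segment $S$,*

*(a) at most $\gamma k\log^2k$ arcs of $T$ enter $S$;*

*(b) $S$ has a formula with at most $\gamma k\log k$ balls and $21k$ clusters.*

*Proof.* We list the cells in sequence. Let $C$ be a cell, let $E$ be the union of the earlier cells, and put $E'=E\cup C$. Let $A_j,P_j,Z_j$ be the three groups of $C$ in block $j$. We list all the $A_j$, then merge the $P_j$, and then list all the $Z_j$. Each group keeps its order along $T$.

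The merge proceeds as follows. The *front* consists of the first unlisted city of each unfinished $P_j$. Form a digraph on the front, with an arc $(w,w')$ whenever $d(w,w')\le2\delta$. List next any city of a strong component that no arc enters.

At every moment, $S$ agrees with $E'$ on an initial stretch of each block and with $E$ on the rest of that block. An arc of $T$ entering $S$ must therefore enter $E$, enter $E'$, join two blocks, or join the two stretches of a block. Lemma 3(a) now gives (a).

Before the merge, $S$ is $E$ together with at most $m$ clusters. After the merge, it is $E'$ with at most $m$ clusters removed. During the merge, let $U$ consist of the last listed city of each $P_j$ that has been started, and put
$$G=\bigcup_{u\in U}\{v:d(v,u)\le\delta\}.$$
Then $G$ contains every listed city of every $P_j$. If $Y_j$ is the set of unlisted cities of $P_j$ that lie in $G$, we have
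$$S=E\cup\bigcup_jA_j\cup\Big((E'\cap G)\setminus\bigcup_j(Y_j\cup Z_j)\Big).$$
By Lemma 3(b), it remains to show that each nonempty $Y_j$ is a cluster.

Let $v$ be the last city of $Y_j$, and take $u\in U$ with $d(v,u)\le\delta$. When $u$ was chosen, $P_j$ had a front city $w$, and the stretch of the piece from $w$ to $v$ contains $Y_j$. Following this stretch and then going to $u$ costs at most $2\delta$. So either $w=u$, or $(w,u)$ was an arc of the front digraph.

By the choice of $u$, the cities $w$ and $u$ lay in the same strong component. We can therefore return from $u$ to $w$ at cost at most $2\delta(m-1)$. The resulting closed walk covers $Y_j$ and costs at most $2\delta m=1$. ∎

## 3. LISTING THE NEAR-OPTIMAL TOURS

We now apply dynamic programming to sets that the desired tour crosses only a few times. Programs of this kind are used for approximation in [19] and [12]. The passage from optimization to listing follows Lawler [11].

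**THEOREM 1.** *Given a triangle inequality instance and a rational $\epsilon$ with $0<\epsilon\le1$, a deterministic algorithm lists the $M$ tours of cost at most $(1+\epsilon)c_0$ in*
$$M^{O(1/\epsilon)}\,n^{O(\epsilon^{-1}\log^2(2/\epsilon))}$$
*steps. The algorithm is not given $M$ or $c_0$.*

*Proof.* Put $k=\lceil2/\epsilon\rceil$, and suppose first that we have a number $\lambda$ with $0<\lambda\le\epsilon c_0$. We build a network as follows.

1. List the $\lambda$-clusters by Lemma 2. Then list the family $\mathcal F$ of all sets given by formulas with at most $\gamma k\log k$ balls and $21k$ $\lambda$-clusters. There are at most $2n^2+1$ different balls, so this takes $M^{O(k)}n^{O(k\log k)}$ steps.

2. Make a node for each proper subset $S\in\mathcal F$ of $V$ and each collection of at most $\gamma k\log^2k$ ordered pairs of cities of $S$. The pairs represent the first and last cities of disjoint paths covering $S$. A path may be a single city. The source has $S=\emptyset$.

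3. A transition adds one city $w$ to $S$. It may add an arc from the last city of one path to $w$, and it may add an arc from $w$ to the first city of another path. It is allowed if the result is again a node. When only $w$ is missing and there is a single path, a transition to the sink closes the tour through $w$. The length of a transition is the cost of the arcs it adds.

The network is acyclic and has size $M^{O(k)}n^{O(k\log^2k)}$. Every route from source to sink assembles a tour whose cost is the length of the route.

Conversely, let $T$ cost at most $k\lambda$, and apply Lemma 4 to the costs $d/\lambda$. Every proper initial segment $S$ belongs to $\mathcal F$. The arcs of $T$ inside $S$ form one path for each arc entering $S$. So some route assembles $T$.

To find $c_0$, try $L=\max d,\ 2\max d,\ 4\max d,\dots$ with $\lambda=\epsilon L/2$. Stop when the shortest route has length at most $L$. This cannot happen while $L<c_0$. It does happen at the first $L\ge c_0$, since $L\le k\lambda$, and the route found is then an optimal tour. All values tried have $L<2c_0$, so $\lambda\le\epsilon c_0$ throughout.

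Now rebuild the network with $\lambda=\epsilon c_0$. Since $(1+\epsilon)c_0\le k\lambda$, all $M$ tours appear in it. Given a path $v_1,\dots,v_i$, delete the transitions that use an arc $(v_j,w)$ with $j<i$ and $w\ne v_{j+1}$. One shortest-route computation then decides whether the path extends to one of the $M$ tours. Backtracking over paths from a fixed city lists each tour once, with $O(n^2)$ such computations per tour. ∎

If the gap is at least $g$, then $\epsilon=g/2$ gives $M=1$. The optimum is then found in $n^{O(g^{-1}\log^2(2/g))}$ steps. This is polynomial for fixed $g$, and quasi-polynomial when $1/g$ is bounded by a power of $\log n$.

## 4. REMOVING THE GAP FROM THE EXPONENT

Suppose the gap is at least a given rational $g>0$, and put $k=\lceil2/g\rceil$. One of the $O(\log n)$ values $L=2^i\max d$ satisfies $c_0\le L<2c_0$. Dividing the costs by $gL/2$ gives
$$c_0\le k,\qquad c_s\ge c_0+1. \tag{1}$$
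We assume (1) in Lemmas 5–8. By Lemma 1, every circuit through two or more cities then costs at least 1. We shall first compute a tour that shares all but a bounded number of arcs with $T_0$, and then correct it.

We use the following observation twice.

(∗) *Suppose the vertices of a digraph fall into at most $r$ classes, $r\ge2$, and any two vertices of one class are joined by an arc in some direction. Then a shortest circuit has at most $2r$ vertices.*

Indeed, a shortest circuit has no chord. If it has more than three vertices, it therefore contains at most two from each class.

**LEMMA 5.** *There is an integer $K=O(k^3)$, depending only on $k$, such that in polynomial time we can compute a list of orders of the cities, in one of which at most $K$ arcs of $T_0$ point backward.*

*Proof.* Solve an assignment problem to obtain a cheapest cover of the cities by disjoint circuits, each with at least two cities. The cover costs at most $k$, and each circuit costs at least 1. It can therefore be cut into at most $m=5k$ blocks of cost at most $1/4$. Cut each block into at most $m+1$ pieces of cost at most $\delta=1/(4m)$. Let $X$ be the set of first cities of the pieces.

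For $1/4\le\rho\le1/2$, put $\sigma(v)=\{x\in X:d(x,v)\le\rho\}$. Let $H_\rho$ consist of the arcs $(u,v)$, $u\ne v$, with $d(u,v)\le\delta$ and $\sigma(u)\subseteq\sigma(v)$.

Suppose $u$ lies in an earlier piece than $v$ in the same block, and let $x$ begin the piece of $v$. Then $x\in\sigma(v)$, whereas $d(x,u)\ge1-d(u,x)\ge3/4$. Hence two cities of one block with the same $\sigma$ lie in one piece, and they are joined by an arc of $H_\rho$.

Along a circuit of $H_\rho$ the set $\sigma$ is constant. By (∗), the existence of a circuit would give one of cost at most $2m\delta<1$. So $H_\rho$ is acyclic, and we take a topological order of it.

For uniformly random $\rho$, the probability that $\sigma(u)\not\subseteq\sigma(v)$ is at most $4|X|d(u,v)$. So for some $\rho$, at most
$$K=k/\delta+4km(m+1)$$
arcs of $T_0$ lie outside $H_\rho$. Only $O(n^2)$ values of $\rho$ need be tried. ∎

Number the cities $1,\dots,n$ in such an order. Deleting the backward arcs divides $T_0$ into at most $K$ increasing paths, called *runs*. Put $\eta=1/(8K^2K!)$. Write $u\prec v$ if $u<v$ and there is an increasing path from $u$ to $v$ whose arcs each cost at most $\eta$. This partial order can be computed without knowing $T_0$.

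For distinct forward arcs $e=(a,a')$ and $f=(b,b')$ of $T_0$, write $e\Rightarrow f$ if $a\prec b'$.

*Definition 3.* An interval of cities is *light* if the forward arcs of $T_0$ with both ends in it have total cost at most $\eta$. It is *rigid* if, in addition, $\Rightarrow$ has no circuit on these arcs.

In a light interval, $e\Rightarrow f$ holds whenever $e$ precedes $f$ on the same run.

**LEMMA 6.** *The cities can be partitioned into at most $W=2(k/\eta+K!)+1$ rigid intervals.*

*Proof.* We first show that there cannot be $K!$ disjoint intervals that are light but not rigid.

Consider one such interval. Any two of its cities on the same run are joined by a forward arc of cost at most $\eta$. So if $u\prec v$ in the interval, a witnessing path with fewest arcs has at most two cities on each run, and $d(u,v)\le2K\eta$.

By (∗), the interval contains a circuit $e_1\Rightarrow\cdots\Rightarrow e_t\Rightarrow e_1$ with $t\le2K$. Write $e_i=(a_i,a_i')$. The *exchange* in this interval replaces each $e_i$ by $(a_i,a_{i+1}')$, with indices modulo $t$. The new arcs point forward and cost at most $4K^2\eta$ in all.

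The exchange preserves in-degrees and out-degrees. It therefore replaces the portions of the runs inside the interval by paths with the same first cities and the same last cities, perhaps paired differently. This defines a permutation of the runs, in which runs missing the interval are fixed. When exchanges are made in several disjoint intervals, the path starting where run $j$ starts ends where run $\pi(j)$ ends. Here $\pi$ is the product of the permutations in the order of the intervals.

With $K!$ intervals there are $K!+1$ initial products, counting the empty one, and two of them coincide. Some nonempty set of consecutive exchanges thus has the identity as its product. Make these exchanges and restore the backward arcs. The result is a tour other than $T_0$, of cost at most $c_0+4K^2K!\,\eta<c_0+1$. This contradicts (1).

Also, at most $k/\eta$ disjoint intervals can fail to be light. Now choose maximal rigid intervals from left to right. Each one except the last ceases to be rigid when the next city is added. The odd-numbered intervals, so extended, are disjoint. The bound follows. ∎

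Put $R=KW$ and $N=R+2R(R+1)^K$. These numbers depend only on $k$.

**LEMMA 7.** *Given the order, we can compute in polynomial time a tour of which $T_0$ is an $N$-change.*

*Proof.* Represent a partition of the cities into chains of $\prec$ by its successor function $Q$, with $Q(u)=0$ at the end of a chain. Equivalently, $Q$ is a matching of tails to heads. Among partitions into at most $R$ chains, choose the one for which $(Q(1),\dots,Q(n))$ is lexicographically largest. This is a maximum-weight bipartite matching problem with at least $n-R$ edges required, where $(u,v)$ has weight $v(n+1)^{n-u}$.

Let $P$ consist of the forward arcs of $T_0$ inside the intervals of Lemma 6. It is one of the competing partitions, so $Q$ exists. If $e\Rightarrow f$ in $P$, the interval of $e$ is not later than that of $f$. Hence $\Rightarrow$ has no circuit on $P$.

It follows that the symmetric difference of the matchings $P$ and $Q$ contains no alternating circuit. Each matching leaves at most $2R$ vertices uncovered, so the difference consists of at most $2R$ alternating paths. On one such path, write the arcs of $P$ as $e_i=(a_i,a_i')$, $1\le i\le t$, with $Q(a_i)=a_{i+1}'$ for $i<t$. Then $e_1\Rightarrow\cdots\Rightarrow e_t$. The sequence $a_1,\dots,a_{t-1}$ has two properties.

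(i) *A decreasing subsequence has at most $K$ terms.* If $i<j$ and $a_i>a_j$, then $e_i$ and $e_j$ lie in the same interval. They lie on different runs, since otherwise $e_j\Rightarrow e_i$ would close a circuit.

(ii) *If $i<j$ and $a_i$ is the least of $a_i,\dots,a_j$, then $a_i$ and $a_j$ lie on different chains of $Q$.* Otherwise $a_i\prec Q(a_j)$ and $Q(a_j)>Q(a_i)$. Give $a_i$ the old successor of $a_j$, and give $a_l$ the successor $a_l'$ for $i<l\le j$. This is a matching of the same size, and it is lexicographically larger.

Form the Cartesian tree [21] of the sequence. Its root is the least term, and its left and right subtrees are formed recursively from the terms before and after the root. Consider the path from the root to any node. The nodes at which it turns left, together with its last node, form a decreasing subsequence. By (ii), the nodes at which it turns right, together with its last node, lie on different chains. So the path has fewer than $K$ left turns and fewer than $R$ right turns.

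A path is determined by the numbers of right turns before, between and after its left turns. Hence
$$t-1\le R+R^2+\cdots+R^K<(R+1)^K.$$
Thus $Q$ omits at most $2R(R+1)^K$ arcs of $P$, and $P$ omits at most $R$ arcs of $T_0$. Joining the chains of $Q$ in any cyclic order gives the required tour. ∎

Searching all $N$-changes would put $N$ in the exponent, and exact search of this neighborhood is W[1]-hard in general [13]. By (1), however, an additive error below 1 does no harm. This lets us reduce the search to monotone constraints, whose solution by propagation is well known [9].

**LEMMA 8.** *Given a tour of which $T_0$ is an $N$-change, we can find $T_0$ in $(Nk)^{O(N)}n^{O(1)}$ steps.*

*Proof.* Let the given tour be $v_1,\dots,v_n,v_{n+1}=v_1$, and call $(v_i,v_{i+1})$ arc $i$. Put $\theta=1/(5N)$. Divide the arc numbers, from left to right, into maximal intervals that have either a single arc or total cost at most $\theta$. Call these intervals *zones*.

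Two consecutive zones together cost more than $\theta$. At most $N$ arcs of the tour lie outside $T_0$, and the rest cost at most $k$. So there are at most $2(N+k/\theta)+1$ zones.

The tour $T_0$ arises by deleting arcs $p_1<\cdots<p_h$, with $h\le N$, and adding the arcs
$$(v_{p_s},\,v_{p_{\pi(s)}+1}),\qquad 1\le s\le h,$$
for some permutation $\pi$. Whether such a change produces a tour depends only on $\pi$. Guess $h$, $\pi$, the zone $Z_s$ of each $p_s$, and the cost $b_s$ of each added arc rounded up to a multiple of $\theta$. There are $(Nk)^{O(N)}$ guesses.

For $p\in Z_s$, let $\phi_s(p)$ be the least $j\in Z_{\pi(s)}$ such that $d(v_i,v_{j+1})\le b_s$ for some $i\in Z_s$ with $i\ge p$. Put $\phi_s(p)=\infty$ if there is no such $j$. This function is nondecreasing. For the correct guess, the true positions satisfy
$$p_s\in Z_s,\qquad p_{\pi(s)}\ge\phi_s(p_s),\qquad p_{s+1}\ge p_s+1\ \ (s<h).$$

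Start each variable at the beginning of its zone. While an inequality fails, increase the variable on its left side by one. Abandon the guess if a variable leaves its zone. For the correct guess, monotonicity ensures that no variable passes its true value, so the process ends at a solution.

This solution defines a tour. By the triangle inequality, its $s$th added arc costs at most $b_s+2\theta$, which is at most $3\theta$ more than the true one. Its $s$th deleted arc differs in cost from the true one by at most $\theta$. The tour therefore costs at most $c_0+4N\theta<c_0+1$, and by (1) it is $T_0$. ∎

**THEOREM 2.** *Given a rational $g>0$ and a triangle inequality instance with gap at least $g$, a deterministic algorithm finds the optimal tour in $f(g)n^{O(1)}$ steps. The exponent of $n$ is an absolute constant, and $f(g)=\exp\exp\big((2/g)^{O(1)}\big)$.*

*Proof.* Apply Lemmas 7 and 8 for each value of $L$ and each order supplied by Lemma 5. Abandon any trial that fails or exceeds the stated time bounds, and return the cheapest tour found. One trial finds $T_0$. Since $K=O(k^3)$ and $\log R=O(K\log K)$, we have $\log N=k^{O(1)}$, which gives the bound on $f$. ∎

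## 5. LIMITS OF THE RESULTS

Valiant and Vazirani [20] showed that $NP=RP$ if a polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one. Satisfiability reduces to the directed hamiltonian circuit problem with the number of solutions preserved (see [15], Chapter 18). So the same conclusion holds for digraphs with exactly one hamiltonian circuit. The following is an immediate consequence.

**THEOREM 3.** *Unless $NP=RP$, no algorithm solves all triangle inequality instances of gap at least $g$ in time polynomial in the input length and $1/g$. Nor, under the same assumption, does a polynomial-time algorithm solve all instances of gap greater than 1 when the triangle inequality is not required.*

*Proof.* Take a digraph on $n$ vertices with exactly one hamiltonian circuit, and give its arcs cost 1. If all other arcs cost 2, the triangle inequality holds and the gap is at least $1/n$. If they cost $n+2$, the gap exceeds 1. In both cases the optimal tour is the hamiltonian circuit. ∎

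These instances have $M=1$ for $\epsilon=1/(2n)$ and $\epsilon=1$ respectively, so the same two limits apply to Theorem 1. We do not know whether the exponents in Theorem 1 can be made independent of $\epsilon$, or whether $f$ in Theorem 2 can be made singly exponential.
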